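# Stability Versus Compression in State Aggregation of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft state aggregation of a Markov chain is in general not unique, so every method has to select one. Duan, Wang, Wen and Yuan make this selection with an atomic regularizer and ask for a better one. This paper proves worst-case limits on any such improvement. First, an exact aggregation that depends continuously on the stationary transition frequencies of a $d$-state chain must use $d$ meta-states for some chain that needs only two. Second, every atomic regularizer with a continuous cost fails on some chain of nonnegative rank at most three. Either it returns at least $d$ meta-states for all nearby data and all small regularization parameters, or its optimal factorizations contain uncountably many different meta-states. Third, we bound the minimax error of estimating a freely chosen aggregation with $s$ meta-states from $n$ transitions, for fixed $d$ and rapidly mixing chains of rank at most two. The rate is $n^{-1/2}$ when $s\ge d$, is polynomially slower for every $2\le s<d$, and is exactly $n^{-1/3}$ when $s=2<d$. The loss in the exponent is $2^{-\Theta(s)}$.

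**AMS subject classifications.** 15A23, 60J10, 62C20, 90C25

## 1. Introduction

State aggregation replaces the $d$ states of a Markov chain by a small number of meta-states. In its soft form, it is a factorization of the transition matrix,
$$P=UV^T,\qquad U,V\in\mathbb R_+^{d\times s}.$$
Each row of $U$ is a distribution over meta-states, and each column of $V$ is a distribution over next states. The factors are then interpreted, clustered, or used as features. For these purposes $s$ should be small, and similar data should produce similar factors.

One chain usually has many factorizations. Duan, Wang, Wen and Yuan [6] choose among them by penalizing $\sum_j\|U_j\|_2\|V_j\|_2$, which gives a convex problem in the product $UV^T$. In their noiseless experiments, a small penalty recovers the intrinsic dimension. Their conclusion lists the design of a better regularizer as a way to improve the method.

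In this paper, we ask how much any selection method can achieve. Making each state its own meta-state is stable and uses at most $d$ meta-states. We show that no continuous exact selection does better in the worst case, even for chains with two meta-states.

### 1.1. Literature Review

The regularizer in [6] is the nonnegative nuclear norm of Fawzi and Parrilo [7]. Wide optimal factorizations are known for Euclidean penalties. For example, Jacot, Golikov, Hongler and Gabriel [9] exhibit $N$ data points for which weight decay requires $N^2/4$ neurons. Our bounds are linear in $d$, but they hold at bounded rank and do not depend on the choice of penalty. In this generality, $d$ is the exact answer.

Estimation of a low-rank transition matrix is studied in [13, 14]. For the factors, the closest work is by Duan, Ke and Wang [5]. They obtain the rate $n^{-1/2}$ up to logarithms, assuming anchor states, a balanced stationary distribution and further conditioning bounds. Anchor states make the factorization unique. We make no uniqueness assumption. Instead, we let the method choose its own target and use extra meta-states.

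The set of factorizations of a fixed matrix is studied through nested polytopes in [8, 10, 11]. Our construction uses the familiar rank-two case of that picture, which consists of nested intervals. Semicontinuity of the nonnegative rank is proved in [3], and instability of computed factorizations is documented in [1]. We are not aware of an earlier lower bound on the number of extra terms needed for a stable selection.

Three standard ideas also enter the proofs. The statistical lower bound chains Le Cam's two-point comparison. The thresholds in the upper bound follow the doubly exponential grids of batched bandit problems [12]. The genericity argument in Section 4 is in the spirit of Bernard and Contreras [2].

### 1.2. Scope of This Paper

We first prove that a continuous exact aggregation of all rank-two chains needs $d$ meta-states. Continuity is measured in the stationary transition frequencies. The proof adds rare states one at a time and shows that each of them forces the rank of one factor to increase.

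We then replace the Euclidean cost in [6] by an arbitrary continuous homogeneous cost. On chains of nonnegative rank at most three, the resulting regularizer cannot both always compress and always identify its meta-states. This holds even if identification only means narrowing them down to a countable list.

Finally, we allow approximation and sampling error. For fixed $d$, saving even one meta-state costs a power of $n$ in the minimax rate. We determine this power for $s=2$. For $2<s<d$, we bound it above and below by exponentials in $-s$.

All of these are worst-case results. The hard chains contain very small probabilities, so the results are consistent with the experiments in [6].

### 1.3. Outline

Section 2 defines a distance between aggregations. Section 3 treats continuous selections. Section 4 gives the consequences for atomic regularizers, and Section 5 gives the statistical rates. Proofs are collected in Appendix A.

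### 1.4. Notation

For a matrix $A$, we write $A_j$ for its $j$-th column, $A^i$ for its transposed $i$-th row, and $\|A\|_{\ell_1}=\sum_{i,j}|A_{ij}|$. The probability simplex in $\mathbb R^d$ is $\Delta$. The sets $\mathcal U^{d\times s}$ and $\mathcal V^{d\times s}$ consist of the nonnegative matrices with unit row sums and unit column sums, respectively. We write $[k]=\{1,\dots,k\}$, $\mathbb R^I$ for the vectors supported on $I$, $\mathbf 1$ for an all-one vector, $\mathbf e_i$ for a coordinate vector, and $\delta_v$ for a point mass. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Problem Setup

### 2.1. Markov Chains

A stationary chain with transition matrix $P$ and stationary distribution $\xi$ is described by its *frequency matrix* $F=\operatorname{diag}(\xi)P$. Let
$$\mathcal F_d=\{F\in\mathbb R_+^{d\times d}:\ \mathbf 1^TF\mathbf 1=1,\ F\mathbf 1=F^T\mathbf 1,\ \operatorname{rank}F\le2\}.$$
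A nonnegative matrix of rank at most two has nonnegative rank at most two [4]. Thus $\mathcal F_d$ describes the stationary chains on at most $d$ states that admit two meta-states. Given $F$, we set $\xi=F\mathbf 1$, and $P^i=F^i/\xi_i$ when $\xi_i>0$. These rows lie on a line through their mean $\sum_i\xi_iP^i=\xi$.

For estimation, we use the subclass $\mathcal F_d^\circ$ on which $|\operatorname{tr}P-1|\le1/2$, with $P$ restricted to the states of positive mass. The number $\operatorname{tr}P-1$ is the only possible nonzero eigenvalue besides $1$, so these chains mix rapidly.

We write $\mathcal P_{d,r}$ for the $d\times d$ stochastic matrices of nonnegative rank at most $r$.

### 2.2. State Aggregations

The *meta-states* of $(U,V)\in\mathcal U^{d\times s}\times\mathcal V^{d\times s}$ are the distinct columns $V_j$ with $U_j\ne0$. A comparison of two aggregations should ignore the order of these columns and should discount those that are rarely used. We therefore represent aggregations by measures.

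**Definition 2.1.** An *aggregation* is a tuple $\mu=(\mu_1,\dots,\mu_d)$ of finitely supported nonnegative measures on $\Delta$ such that $\bar\mu=\sum_i\mu_i$ has mass one. Its meta-states are the points in the support of $\bar\mu$. It represents the matrix $M(\mu)$ with rows $M(\mu)^i=\int v\,d\mu_i(v)$. The set of aggregations with at most $s$ meta-states is $\mathcal M_s$.

The pair $(U,V)$ corresponds to $\mu_i=\xi_i\sum_jU_{ij}\delta_{V_j}$, for which $M(\mu)=\operatorname{diag}(\xi)UV^T$.

A *test function* is a function $h:\Delta\to[-1,1]$ that is $1$-Lipschitz for the $\ell_1$-norm. We use the bounded Lipschitz distance
$$D(\mu,\mu')=\sum_i\|\mu_i-\mu_i'\|_{\rm BL},\qquad \|\nu\|_{\rm BL}=\sup_h\int h\,d\nu .$$
Under this distance $\mathcal M_s$ is compact. If $\|z\|_\infty\le1$, then $z^Tv$, $|z^Tv|$ and $[-z^Tv]_+$ are test functions of $v$. In particular, $\|M(\mu)-M(\mu')\|_{\ell_1}\le D(\mu,\mu')$.

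The *trivial aggregation* $T_0(F)_i=\xi_i\delta_{P^i}$ is defined for every nonnegative $F$ whose entries sum to one. It is exact and lies in $\mathcal M_d$. Since $\|\xi_i\delta_{P^i}-\xi_i'\delta_{P'^i}\|_{\rm BL}\le\|F^i-F'^i\|_1+2|\xi_i-\xi_i'|$, it satisfies
$$D(T_0(F),T_0(F'))\le3\|F-F'\|_{\ell_1}.\tag{2.1}$$

## 3. Continuous Selection of Aggregations

### 3.1. The Number of Meta-States

We state the first result for multivalued selections, because an optimization problem may have several solutions.

**Theorem 3.1 (No continuous compression).** *Let $d\ge2$ and let $\mathcal K\subseteq\mathcal M_{d-1}$ be closed. Suppose that $\mathcal K(F)=\{\mu\in\mathcal K:M(\mu)=F\}$ is nonempty for every $F\in\mathcal F_d$. Then, for some $F\in\mathcal F_d$, the members of $\mathcal K(F)$ have uncountably many meta-states in total.*

*In particular, a continuous map $T:\mathcal F_d\to\mathcal M_s$ with $M(T(F))=F$ exists if and only if $s\ge d$.*

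The positive matrices are dense in $\mathcal F_d$. To see this, take $\xi_t\xi_t^T+(1-t)^2(F-\xi\xi^T)$ with $\xi_t=(1-t)\xi+t\mathbf 1/d$. The theorem therefore also rules out a uniformly continuous exact selection with $s<d$ on the positive chains alone.

The regularizer in [6] acts on transition matrices. In that setting we have the following version.

**Corollary 3.2.** *Let $d\ge3$ and $N\ge1$. Let $\mathcal K\subseteq\mathcal U^{d\times N}\times\mathcal V^{d\times N}$ be a closed set of pairs with at most $d-1$ meta-states. Suppose that every $P\in\mathcal P_{d,3}$ has a factorization in $\mathcal K$. Then, for some $P\in\mathcal P_{d,3}$, its factorizations in $\mathcal K$ have uncountably many meta-states in total.*

Here three cannot be replaced by two. Consider the two-column pairs in which both columns of $V$ are rows of $UV^T$. They form a closed set, cover $\mathcal P_{d,2}$, and give each $P$ finitely many meta-states.

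The proofs are in Appendices A.3 and A.4. We next describe their ingredients, in a quantitative form that also serves Section 5.

### 3.2. A Family of Test Chains

A *test matrix of level $k$*, where $2\le k\le d$, is specified by masses $m_3,\dots,m_k>0$ with sum less than $1/100$ and by nested intervals of positive length,
$$[1,2]\supseteq[a_3,\bar a_3]\supseteq\dots\supseteq[a_k,\bar a_k].$$
We call the last of these *its interval*; for $k=2$ it is $[1,2]$. With $b_i=-1/\bar a_i$, the matrix is $F=\xi\xi^T+xy^T$, where
$$\begin{aligned}
\xi&=\tfrac12(\mathbf e_1+\mathbf e_2)+\textstyle\sum_{i=3}^km_i(\mathbf e_i-\mathbf e_1),\\
x&=\tfrac18(\mathbf e_1-\mathbf e_2)+\textstyle\sum_{i=3}^km_ia_i(\mathbf e_i-\mathbf e_1),\\
y&=\tfrac18(\mathbf e_1-\mathbf e_2)+\textstyle\sum_{i=3}^km_ib_i(\mathbf e_i-\mathbf e_1).
\end{aligned}$$
For $i=1,2$, put $a_i=x_i/\xi_i$ and $b_i=y_i/\xi_i$. These four numbers have absolute value at most $0.3$. We then have
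$$F_{ij}=\xi_i\xi_j(1+a_ib_j),\qquad i,j\in[k].\tag{3.1}$$
The last factor is at least $0.4$ if $\min\{i,j\}\le2$, and otherwise equals $1-a_i/\bar a_j>0$. Moreover, $\mathbf 1^Tx=\mathbf 1^Ty=0$ and $|\operatorname{tr}P-1|=|\sum_i\xi_ia_ib_i|<1/2$. Hence every test matrix belongs to $\mathcal F_d^\circ$.

An *extension* of $F$ by $(m,[a,\bar a])$ is the test matrix of level $k+1$ obtained by appending this mass and this interval. It tends to $F$ as $m\to0$, wherever the new interval is placed.

### 3.3. Rank Witnesses

For an aggregation $\mu$ and $w,z\in\mathbb R^d$, define
$$A_\mu(w)=\Big\|\sum_iw_i\mu_i\Big\|_{\rm BL},\qquad B_\mu(z)=\int|z^Tv|\,d\bar\mu,\qquad Q_\mu(z)=\int[-z^Tv]_+\,d\bar\mu .$$
Replacing $\mu$ by $\mu'$ changes each quantity by at most $D(\mu,\mu')$ times the $\ell_\infty$-norm of its argument. The functions $A_\mu$ and $B_\mu$ are seminorms, and
$$A_\mu(w)\ge\|M(\mu)^Tw\|_1,\qquad B_\mu(z)\ge\|M(\mu)z\|_1.\tag{3.2}$$

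A *$k$-witness* for $\mu$ is a tuple $(I,J,\alpha,\beta)$ with $I,J\subseteq[k]$, $|I|+|J|=k+2$ and $\alpha,\beta\in(0,1]$, such that
$$A_\mu(w)\ge\alpha\|w\|_\infty\ \text{ on }\mathbb R^I,\qquad B_\mu(z)\ge\beta\|z\|_\infty\ \text{ on }\mathbb R^J.$$
Its *strength* is $\alpha\beta$. A witness is a robust form of the inequality $\operatorname{rank}U+\operatorname{rank}V\ge k+2$. Part 3 of the next lemma is the corresponding form of Sylvester's rank inequality.

**Lemma 3.3.**

1. *If $F$ is the test matrix of level $2$ and $\|M(\mu)-F\|_{\ell_1}\le1/64$, then $\mu$ has a $2$-witness of strength $2^{-12}$.*
2. *If $(I,J,\alpha,\beta)$ is a witness for $\mu$ and $D(\mu,\mu')\le\alpha\beta/2$, then $(I,J,\alpha/2,\beta/2)$ is a witness for $\mu'$.*
3. *If $\operatorname{rank}F\le2$ and $\mu$ has a $k$-witness of strength greater than $\|M(\mu)-F\|_{\ell_1}$, then $\mu$ has at least $k$ meta-states.*

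**Lemma 3.4 (Adding a rare state).** *Let $F=\xi\xi^T+xy^T$ be a test matrix of level $k<d$. Let $F^+$ be its extension by $(m,[a,\bar a])$, and put $b=-1/\bar a$. Suppose that $\mu$ has a $k$-witness $(I,J,\alpha,\beta)$ and that, for some $0<\kappa\le1/4$,*
$$m\le\kappa\alpha\beta,\qquad \|M(\mu)-F^+\|_{\ell_1}\le\kappa m\alpha\beta .$$
*If $\mu$ has no $(k+1)$-witness of strength at least $\kappa m(\alpha\beta)^2$, then both of the following hold.*

1. *Every $z\in\mathbb R^{[k]}$ satisfies $z^T(\xi+ay)\ge-(3/\alpha)Q_\mu(z)-3\kappa\beta\|z\|_\infty$.*
2. *Some $z\in\mathbb R^{[k]}$ satisfies*
$$\|z\|_\infty\le3/\beta,\quad Q_\mu(z)\le\kappa\alpha,\quad|z^T\xi-1|\le5\kappa,\quad|z^Ty-b|\le27\kappa .$$

The proofs are in Appendices A.1 and A.2. To interpret Lemma 3.4, ignore the error terms and consider the line $\xi+ty$. Part 1 says that the convex hull of the meta-states reaches $t=a$. Part 2 says that it does not pass $t=\bar a$. A stable method cannot meet both requirements for two disjoint intervals, since the two extended chains are almost identical. For one of the intervals, the witness must therefore grow.

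## 4. Atomic Regularizers with Arbitrary Costs

A *cost* is a continuous function $\theta:\mathbb R_+^d\times\Delta\to\mathbb R$ with $\theta(tu,v)=t\theta(u,v)$ for $t\ge0$. We assume neither convexity nor symmetry. For $X\in\mathbb R_+^{d\times d}$, define
$$\Omega_\theta(X)=\min\Big\{\sum_{j=1}^s\theta(U_j,V_j):\ X=UV^T,\ U\ge0,\ V\in\mathcal V^{d\times s},\ s\ge1\Big\}.$$
A factorization attaining this minimum is called *optimal*. Given a stochastic matrix $\hat P$ and a distribution $\hat\xi$, consider the convex problem
$$\operatorname*{minimize}_{X\in\mathcal U^{d\times d}}\quad\tfrac12\|\operatorname{diag}(\hat\xi)(\hat P-X)\|_F^2+\lambda\Omega_\theta(X).\tag{4.1}$$
The model of [6] is the case $\theta(u,v)=\|u\|_2\|v\|_2$.

**Theorem 4.1 (Compression or identification fails).** *For every $d\ge3$ and every cost $\theta$, at least one of the following holds.*

**(a)** *There are a positive matrix $P^*\in\mathcal P_{d,3}$, with stationary distribution $\xi^*$, and a number $\eta>0$ with the following property. Whenever $0<\lambda<\eta$ and $\|\hat P-P^*\|_{\ell_1}+\|\hat\xi-\xi^*\|_1<\eta$, every optimal factorization of every solution of (4.1) has at least $d$ meta-states.*

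**(b)** *For some $P\in\mathcal P_{d,3}$, the optimal factorizations of $P$ have uncountably many meta-states in total.*

See Appendix A.5 for the proof. In case (a), more data do not help. For empirical inputs from $P^*$ and any positive sequence $\lambda_n\to0$, almost surely the exact solutions eventually have at least $d$ meta-states.

The number $d$ cannot be increased. For $\theta(u,v)=\|u\|_1\|v\|_2^2$, strict convexity shows that the optimal meta-states are exactly the rows of $P$.

The Euclidean cost of [6] satisfies (b). Take a small nonzero $q\perp\mathbf 1$ and $P=\mathbf 1\mathbf 1^T/d+qq^T$. Then $P=GG^T$ with $G=[\mathbf 1/\sqrt d,\ q]\,O>0$ for a continuum of orthogonal matrices $O$. After normalization, each of these factorizations costs $\operatorname{tr}P$, which is optimal by the Cauchy–Schwarz inequality.

We do not claim (a) for that particular cost. The theorem shows that any change of cost that removes all such continua must produce (a). The next result, proved in Appendix A.6, shows that a generic change does so.

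**Proposition 4.2.** *Let $d\ge3$ and let $\theta$ be any cost. For a residual, hence dense, set of $\psi\in C^\infty(\mathbb R^d)$, the cost $\theta(u,v)+\|u\|_1\psi(v)$ gives each stochastic matrix at most $d^2$ optimal meta-states in total. Every such cost satisfies (a).*

## 5. Statistical Price of Compression

Suppose that we observe a stationary trajectory $(i_0,\dots,i_n)$ from an unknown $F\in\mathcal F_d^\circ$. Since the aggregation is not unique, we allow the statistician to choose any target map $T:\mathcal F_d^\circ\to\mathcal M_s$. The target may be inexact, may be discontinuous, and may depend on $n$. Define
$$R_n(d,s)=\inf_{T,\hat\mu}\ \sup_{F\in\mathcal F_d^\circ}\Big\{\|M(T(F))-F\|_{\ell_1}+\mathbb E_F\,D(\hat\mu,T(F))\Big\},$$
where $\hat\mu$ ranges over possibly randomized estimators with values in $\mathcal M_s$.

This quantity also limits reproducibility. Suppose that two independent runs $\hat\mu,\hat\mu'$ of a method, on independent trajectories, satisfy
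$$\mathbb E_F\|M(\hat\mu')-F\|_{\ell_1}+\mathbb E_FD(\hat\mu,\hat\mu')\le\rho$$
for all $F\in\mathcal F_d^\circ$. Taking $T(F)$ to be a suitable outcome of $\hat\mu'$ gives $\rho\ge R_n(d,s)$. This applies in particular to the algorithm of [6] with its rank capped at $s$, under any tuning and any stopping rule.

**Theorem 5.1 (Minimax rates).** *Let $n\ge1$. If $2\le s<d$ and $k=\lfloor s/2\rfloor$, then*
$$c\,n^{-\frac12+\frac{3}{4^s+2}}\ \le\ R_n(d,s)\ \le\ Cd^3\,n^{-\frac12+\frac1{2^{k+2}-2}} .$$
*If $s\ge d\ge2$, then $cn^{-1/2}\le R_n(d,s)\le Cdn^{-1/2}$.*

The proof is in Appendices A.7 and A.8. For $s=2$, both exponents equal $-1/3$. For fixed $d$ and $s\ge2$, the rate $n^{-1/2}$ is attainable exactly when $s\ge d$.

The matrix $F$ itself can be estimated at rate $n^{-1/2}$ by a member of $\mathcal F_d$. The slowdown therefore comes entirely from selecting the meta-states. The estimator behind the upper bound uses $k$ thresholds on the frequency of a state and places two meta-states for each threshold.

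## 6. Conclusion

Continuous exact state aggregation cannot improve on the trivial aggregation in the worst case, already for frequency matrices of rank two. Consequently, no atomic regularizer with a continuous cost both compresses and identifies the meta-states of all chains of nonnegative rank at most three. Allowing approximation restores compression at a polynomial cost in the sample size. For rapidly mixing rank-two chains, a few extra meta-states make the exponent of that cost small.

Two questions remain open. One is the exact exponent in Theorem 5.1 for $2<s<d$. The other is whether Theorem 4.1 extends to costs that are unbounded near the boundary of the simplex.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.3

The nonzero block of the level-$2$ matrix is $\frac1{64}\begin{pmatrix}17&15\\15&17\end{pmatrix}$. It is symmetric and satisfies $\|Fw\|_1\ge\|w\|_\infty/32$ on $\mathbb R^{[2]}$. By (3.2), $([2],[2],1/64,1/64)$ is a witness, which proves part 1.

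Part 2 follows from the Lipschitz dependence of $A_\mu$ and $B_\mu$ on $\mu$, because $\alpha\beta\le\min\{\alpha,\beta\}$.

For part 3, let $(I,J,\alpha,\beta)$ be the witness. Consider two spaces of functions on the support of $\bar\mu$:
$$\Big\{\sum_iw_i\frac{d\mu_i}{d\bar\mu}:\ w\in\mathbb R^I,\ F^Tw=0\Big\},\qquad\{v\mapsto z^Tv:\ z\in\mathbb R^J\}.$$
The witness makes both parametrizations injective, so their dimensions add up to at least $|I|-2+|J|=k$. If the support has fewer than $k$ points, the spaces share a nonzero function $f$, with parameters $w$ and $z$. Then
$$\alpha\beta\|w\|_\infty\|z\|_\infty\le A_\mu(w)B_\mu(z)\le\Big(\int|f|\,d\bar\mu\Big)^2\le\int f^2\,d\bar\mu=w^T(M(\mu)-F)z .$$
This gives $\alpha\beta\le\|M(\mu)-F\|_{\ell_1}$, a contradiction. ∎

### A.2. Proof of Lemma 3.4

Put $p=k+1$. The numbers $A_\mu(\mathbf e_p)$ and $B_\mu(\mathbf e_p)$ are the $p$-th row and column sums of $M(\mu)$. Both are at most $2m$.

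*Part 1.* By assumption, $(I\cup\{p\},J,\kappa m\beta,\beta)$ is not a witness. Hence there is a vector $t\mathbf e_p+w'$ of unit $\ell_\infty$-norm, with $w'\in\mathbb R^I$, on which $A_\mu$ is less than $\kappa m\beta$. The triangle inequality gives $\alpha\|w'\|_\infty\le A_\mu(w')\le3m$. Thus $\|w'\|_\infty\le3/4$, and we may assume that $t=1$. With $w=-w'/m$, we obtain
$$\|w\|_\infty\le3/\alpha,\qquad\Big\|\mu_p/m-\sum_iw_i\mu_i\Big\|_{\rm BL}\le\kappa\beta .$$
For $z\in\mathbb R^{[k]}$, it follows that
$$\frac1m\int z^Tv\,d\mu_p\ge-\frac1m\int[-z^Tv]_+\,d\mu_p\ge-\frac3\alpha Q_\mu(z)-\kappa\beta\|z\|_\infty .$$
The left side is within $\kappa\beta\|z\|_\infty$ of
$$(F^+z)_p/m=z^T(\xi+ay)-m(1+ab)z_1 .$$
Since $|1+ab|\le1$ and $m\le\kappa\beta$, part 1 follows.

*Part 2.* The tuple $(I,J\cup\{p\},\alpha,\kappa m\alpha)$ is not a witness either. The same argument gives $z\in\mathbb R^J$ with
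$$\|z\|_\infty\le3/\beta,\qquad B_\mu(\zeta)\le\kappa\alpha,\qquad\text{where }\zeta=z-\mathbf e_p/m .$$
Since $v_p\ge0$ on $\Delta$, we have $Q_\mu(z)\le B_\mu(\zeta)\le\kappa\alpha$. Also $\|\zeta\|_\infty=1/m$, so (3.2) gives $\|F^+\zeta\|_1\le2\kappa$.

Let $\xi^+,x^+,y^+$ be the vectors defining $F^+$, so that
$$F^+\zeta=(\zeta^T\xi^+)\,\xi^++(\zeta^Ty^+)\,x^+ .$$
Summing the entries gives $|\zeta^T\xi^+|\le2\kappa$. The second entry is $\frac12\zeta^T\xi^+-\frac18\zeta^Ty^+$, so $|\zeta^Ty^+|\le24\kappa$. Finally,
$$\zeta^T\xi^+=z^T\xi-1-mz_1,\qquad\zeta^Ty^+=z^Ty-b-mbz_1 .$$
As $m|z_1|\le3\kappa$ and $|b|\le1$, part 2 follows. ∎

### A.3. Proof of Theorem 3.1

Suppose that each $\mathcal K(F)$ has countably many meta-states in total. We show, for $k=2,\dots,d$, that there is a test matrix $F$ of level $k$ for which every member of $\mathcal K(F)$ has a $k$-witness. At $k=d$, this contradicts Lemma 3.3(3). The case $k=2$ is Lemma 3.3(1).

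Let $F=\xi\xi^T+xy^T$ have the property at level $k<d$, and suppose that no test matrix has it at level $k+1$. Fix $\tau$ in the interior of the interval of $F$. For large $l$, extend $F$ by $(l^{-2},[\tau,\tau+1/l])$. Choose an exact aggregation $\mu^l\in\mathcal K$ of this extension that has no $(k+1)$-witness.

By compactness, a subsequence converges to some $\mu^\tau\in\mathcal K(F)$, which has a $k$-witness. By Lemma 3.3(2), one fixed $k$-witness serves all late terms of the subsequence. We apply Lemma 3.4 with $\kappa=1/l$, pass to a further subsequence on which the vectors in its part 2 converge, and take limits. Writing $S_\tau$ for the set of meta-states of $\mu^\tau$, we obtain two facts.

- If $z\in\mathbb R^{[k]}$ and $z^Tv\ge0$ on $S_\tau$, then $z^T(\xi+\tau y)\ge0$.
- There is $z_\tau\in\mathbb R^{[k]}$ with $z_\tau^Tv\ge0$ on $S_\tau$, $z_\tau^T\xi=1$ and $z_\tau^Ty=-1/\tau$.

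A countable set has countably many finite subsets. Hence $S_\tau=S_{\tau'}$ for some $\tau<\tau'$. Then
$$0\le z_\tau^T(\xi+\tau'y)=1-\tau'/\tau<0 .$$
This contradiction completes the induction.

For the last assertion, a continuous $T$ with $s<d$ would have a compact image $\mathcal K$ in which each $\mathcal K(F)$ is a single aggregation. For $s\ge d$, take $T=T_0$ and use (2.1). ∎

### A.4. Proof of Corollary 3.2

For $F\in\mathcal F_{d-1}$, let
$$P(F)=\begin{pmatrix}F&\mathbf 1-F\mathbf 1\\0&1\end{pmatrix}.$$
The block $F$ needs at most two nonnegative rank-one terms and the last column needs one, so $P(F)\in\mathcal P_{d,3}$. The pairs in $\mathcal K$ that factor some $P(F)$ form a compact set.

For such a pair, let $V_j'$ consist of the first $d-1$ entries of $V_j$, and put
$$\mu_i=\sum_{j:V_j'\ne0}U_{ij}\|V_j'\|_1\,\delta_{V_j'/\|V_j'\|_1},\qquad i\in[d-1].$$
Then $M(\mu)=F$. The map $(U,V)\mapsto\mu$ is continuous, because the mass of a term vanishes as $V_j'\to0$. The last row of $P(F)$ forces $\mathbf e_d$ to be a meta-state of $(U,V)$. Thus $\mu$ has at most $d-2$ meta-states.

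Now apply Theorem 3.1, in dimension $d-1$, to the compact image of this map. Uncountably many points $V_j'/\|V_j'\|_1$ require uncountably many meta-states $V_j$. ∎

### A.5. Proof of Theorem 4.1

Put $N=d^2+1$. Apply Carathéodory's theorem for cones to the vectors $(uv^T,\theta(u,v))$ with $u,v\in\Delta$. It shows that any factorization can be reduced to at most $N$ columns with the same product, the same cost and no new meta-states. Since $U\mathbf 1=X\mathbf 1$ bounds $U$, the minimum defining $\Omega_\theta$ is attained and $\Omega_\theta$ is lower semicontinuous.

The function $\Omega_\theta$ is sublinear, and $|\Omega_\theta(X)|\le K\|X\|_{\ell_1}$ with $K=\max_{\Delta\times\Delta}|\theta|$. For $0<t<1$, every nonnegative $X'$ close enough to $X$ satisfies $X'\ge(1-t)X$. Therefore
$$\Omega_\theta(X')\le(1-t)\Omega_\theta(X)+K\|X'-(1-t)X\|_{\ell_1}.$$
Letting $X'\to X$ and then $t\to0$ proves upper semicontinuity. So $\Omega_\theta$ is continuous.

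Let $\mathcal K$ consist of the pairs in $\mathcal U^{d\times N}\times\mathcal V^{d\times N}$ that are optimal for their product and have at most $d-1$ meta-states. Having at least $d$ meta-states is an open condition, so $\mathcal K$ is compact. The set $\mathcal G$ of its products is compact as well. If $\mathcal P_{d,3}\subseteq\mathcal G$, then Corollary 3.2 gives (b).

Otherwise, choose $P\in\mathcal P_{d,3}\setminus\mathcal G$. Mixing its meta-states slightly with the uniform distribution gives a positive $P^*\in\mathcal P_{d,3}\setminus\mathcal G$. Comparing a solution $\hat X$ of (4.1) with the feasible point $\hat P$ yields
$$\tfrac12\|\operatorname{diag}(\hat\xi)(\hat P-\hat X)\|_F^2\le2Kd\lambda .$$
Since $\xi^*>0$, a sufficiently small $\eta$ places $\hat X$ in a neighborhood of $P^*$ that misses $\mathcal G$. By the reduction to $N$ columns, no optimal factorization of $\hat X$ has fewer than $d$ meta-states. This is (a). ∎

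### A.6. Proof of Proposition 4.2

Let $P$ be stochastic with support $S\subseteq[d]^2$. Let $\mathcal A_S$ be the compact set of $(u,v)\in\Delta\times\Delta$ for which $uv^T$ is supported in $S$.

The perturbed regularizer is finite and sublinear on the cone of nonnegative matrices supported in $S$. The matrix $P$ lies in the relative interior of this cone, so the restriction has a subgradient $W$ at $P$. It follows that
$$\phi_{W,\psi}(u,v)=\theta(u,v)+\psi(v)-u^TWv$$
is nonnegative on $\mathcal A_S$. It vanishes at $(U_j/\|U_j\|_1,V_j)$ for every nonzero term of every optimal factorization of $P$.

Suppose that $P$ has $N=d^2+1$ distinct optimal meta-states. Enclose them in disjoint closed balls $\mathcal B_1,\dots,\mathcal B_N$ with rational centers and radii. Then the vector $h(W,\psi)\in\mathbb R^N$ defined by
$$h_l(W,\psi)=\min\{\phi_{W,\psi}(u,v):(u,v)\in\mathcal A_S,\ v\in\mathcal B_l\}$$
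is zero.

Fix $S$, the balls, and an integer bound on $\|W\|_F$. The set of $\psi$ for which $h(W,\psi)=0$ has a solution within this bound is closed. It also has empty interior. To see this, take smooth functions $\chi_l$ equal to $1$ on $\mathcal B_l$ and to $0$ on the other balls. Then
$$h\Big(W,\psi+\sum_lt_l\chi_l\Big)=h(W,\psi)+t .$$
The Lipschitz map $W\mapsto h(W,\psi)$ from $\mathbb R^{d^2}$ to $\mathbb R^{d^2+1}$ has an image of measure zero. So there are arbitrarily small $t$ for which no solution exists.

There are countably many choices of support, balls and bound. Baire's theorem in the Fréchet space $C^\infty(\mathbb R^d)$ proves the first assertion, and Theorem 4.1 gives the second. ∎

### A.7. Proof of the Lower Bounds in Theorem 5.1

Fix $T$ and $\hat\mu$, and let $\rho$ be the supremum in the definition of $R_n(d,s)$. Suppose that the trajectory laws of $F$ and $F'$ are within $1/2$ in total variation. We can then couple the two runs so that their outputs agree with probability at least $1/2$. The triangle inequality on that event gives
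$$D(T(F),T(F'))\le4\rho .\tag{A.1}$$
This also implies $\|F-F'\|_{\ell_1}\le6\rho$. Applying it to sequences of independent coin tosses with probabilities $1/2\pm c/\sqrt n$ shows that $\rho\ge cn^{-1/2}$ for every $s$.

Now let $2\le s<d$ and put $L=\max\{1,\rho\sqrt n\}$. We have just shown that $L\le C\rho\sqrt n$.

*Step 1: the target changes slowly under extension.* Fix a test matrix $F$ of level $k<d$ and a subinterval of its interval. Let $F_m$ be the extension with mass $m$, and let $F_0=F$.

In (3.1), only $\xi_{k+1}=m$, $\xi_1$, $a_1$ and $b_1$ depend on $m$. The last three are Lipschitz in $m$, and the factors containing them are at least $0.4$. Hence, for $m<m'$, the ratio $(F_m)_{ij}/(F_{m'})_{ij}$ is $1+O(m'-m)$ for $i,j\le k$. In row and column $k+1$, which carry mass at most $2m'$, it is $1+O((m'-m)/m')$. Thus
$$\mathrm{KL}(F_m\|F_{m'})\le\chi^2(F_m\|F_{m'})\le C\frac{(m'-m)^2}{m'}\le4C(\sqrt{m'}-\sqrt m)^2 .$$
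By the chain rule, the divergence between the trajectory laws is at most $n\,\mathrm{KL}(F_m\|F_{m'})$. Pinsker's inequality shows that (A.1) applies when $\sqrt{m'}-\sqrt m\le c/\sqrt n$. Dividing $[0,\sqrt m]$ into steps of this size gives
$$D(T(F),T(F_m))\le C_1(\rho+L\sqrt m)\tag{A.2}$$
for an absolute constant $C_1\ge1$.

*Step 2: growing the witness.* Set $c_0=1/(74+144C_1)$ and $\pi_2=2^{-12}$. For $k\ge2$, define
$$\kappa_k=c_03^{-k},\qquad m_{k+1}=(\kappa_k\pi_k/L)^2,\qquad\pi_{k+1}=\kappa_km_{k+1}\pi_k^2/16 .$$
The numbers $\pi_k$ decrease, and the masses sum to less than $1/100$. We claim that $\rho\ge\pi_{s+1}$.

Suppose otherwise. For $k=2,\dots,s+1$, we construct a test matrix $F$ of level $k$ with these masses and an interval of length $3^{2-k}$, such that $T(F)$ has a $k$-witness of strength at least $\pi_k$. At $k=s+1$, this contradicts Lemma 3.3(3). Lemma 3.3(1) starts the induction.

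Given $F=\xi\xi^T+xy^T$ at level $k\le s$, take its witness $(I,J,\alpha,\beta)$ and decrease $\alpha$ so that $\alpha\beta=\pi_k$. Write $\kappa=\kappa_k$ and $m=m_{k+1}$. Let $[a',\bar a']$ and $[a'',\bar a'']$ be the left and right thirds of the interval of $F$. Let $\mu'$ and $\mu''$ be the targets of the two corresponding extensions with mass $m$.

By (A.2), both targets are within $2C_1\kappa\pi_k\le\pi_k/2$ of $T(F)$. So both have the witness $(I,J,\alpha/2,\beta/2)$. We also have $m\le\kappa\pi_k/4$ and $\rho<\pi_{k+1}\le\kappa m\pi_k/4$. If neither target has a $(k+1)$-witness of strength at least $\pi_{k+1}$, then Lemma 3.4 applies to both.

Take the vector $z$ from part 2 for $\mu'$. It satisfies $\|z\|_\infty\le6/\beta$ and
$$Q_{\mu''}(z)\le Q_{\mu'}(z)+4C_1\kappa\pi_k\|z\|_\infty\le(1+24C_1)\kappa\alpha .$$
Part 1 for $\mu''$ and part 2 for $\mu'$ now give
$$-(15+144C_1)\kappa\le z^T(\xi+a''y)\le1-\frac{a''}{\bar a'}+59\kappa\le-\tfrac32\,3^{-k}+59\kappa .$$
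This contradicts the choice of $c_0$. One of the two extensions therefore continues the induction, and the claim follows.

*Step 3: solving the recursion.* The definitions give
$$\log(1/\pi_{k+1})\le4\log(1/\pi_k)+2\log L+Ck .$$
Consequently,
$$Ln^{-1/2}\ge\rho\ge\pi_{s+1}\ge e^{-C4^s}L^{-2(4^{s-1}-1)/3}.$$
Since $1+2(4^{s-1}-1)/3=(4^s+2)/6$, we obtain $L\ge cn^{3/(4^s+2)}$. Together with $L\le C\rho\sqrt n$, this proves the bound. ∎

### A.8. Proof of the Upper Bounds in Theorem 5.1

*Step 1: sampling error.* Let $\hat F_{ij}$ be the fraction of observed transitions that go from $i$ to $j$. On the states of positive mass, $E=P-\mathbf 1\xi^T$ has rank at most one and satisfies $E\mathbf 1=0$ and $\xi^TE=0$. Hence
$$P^t=\mathbf 1\xi^T+(\operatorname{tr}P-1)^{t-1}E,\qquad t\ge1,$$
where the superscript $t$ denotes a power. The indicator of a transition $i\to j$ has covariance $F_{ij}\big((P^{t-1})_{ji}-\xi_i\big)P_{ij}$ at lag $t\ge1$. These covariances have absolute sum at most $3F_{ij}$. Thus $\operatorname{Var}\hat F_{ij}\le7F_{ij}/n$, and $\mathbb E\|\hat F-F\|_{\ell_1}\le Cd/\sqrt n$. By (2.1), the choice $T=T_0$ and $\hat\mu=T_0(\hat F)$ settles the case $s\ge d$.

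For $s<d$, let $Z(F)$ have rows $F^i/\sqrt{\xi_i}$, with zero rows where $\xi_i=0$. Put $H(F,F')=\|Z(F)-Z(F')\|_{\ell_1}$. For $\xi_i>0$, the triangle inequality gives
$$\|Z(\hat F)^i-Z(F)^i\|_1\le\frac{\|\hat F^i-F^i\|_1+|\hat\xi_i-\xi_i|}{\sqrt{\xi_i}}\le\frac{2\|\hat F^i-F^i\|_1}{\sqrt{\xi_i}},$$
where $\hat\xi=\hat F\mathbf 1$. States with $\xi_i=0$ are never visited. Let $\tilde F$ minimize the continuous function $H(\cdot,\hat F)$ over the compact set $\mathcal F_d$. Then
$$\mathbb EH(\tilde F,F)\le2\,\mathbb EH(\hat F,F)\le Cd^{3/2}n^{-1/2}.\tag{A.3}$$

*Step 2: the target.* Set $L=n^{1/(2^{k+2}-2)}$ and $m_j=L^{2-2^{j+1}}$ for $0\le j\le k$. Then
$$m_0=1,\qquad m_{j-1}/\sqrt{m_j}=L,\qquad m_k=Ln^{-1/2}.$$
For $F\in\mathcal F_d$, write $P^i=\xi+t_iq$ with $\|q\|_2=1$, taking $t_i=0$ if $\xi_i=0$. We have $|t_i|\le2$ and $\sum_i\xi_it_i=0$. For $j\in[k]$, define
$$t_{ij}=\min\{1,\sqrt{\xi_i/m_j}\}\,t_i,\qquad r_j^-=\min_it_{ij},\qquad r_j^+=\max_it_{ij}.$$
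These numbers form a grid $r_k^-\le\dots\le r_1^-\le r_1^+\le\dots\le r_k^+$, and all points $\xi+r_j^\pm q$ lie in $\Delta$.

If $t_i$ lies between two consecutive grid entries, let $\nu_i$ be the probability measure on the corresponding two points with mean $\xi+t_iq$. Otherwise, let $\nu_i$ be the point mass at the nearest end of the grid. Set $T(F)_i=\xi_i\nu_i$. This does not depend on the choice of $q$, and it uses at most $2k\le s$ meta-states.

If $\xi_i\ge m_j$, then $t_i\in[r_j^-,r_j^+]$. In particular, every row with $\xi_i\ge m_k$ is represented exactly, so
$$\|M(T(F))-F\|_{\ell_1}\le2dm_k .\tag{A.4}$$

*Step 3: stability.* Take $F,F'\in\mathcal F_d$, write $H=H(F,F')$, and orient the directions so that $q^Tq'\ge0$. Taking row sums of $Z$ gives $\sum_i|\sqrt{\xi_i}-\sqrt{\xi_i'}|\le H$, and hence $\|\xi-\xi'\|_1\le2H$.

The vectors $p_i=\sqrt{\xi_i}\,t_iq=Z(F)^i-\sqrt{\xi_i}\,\xi$ therefore satisfy $\|p_i-p_i'\|_2\le4H$. Since $t_{ij}q=p_i/\max\{\sqrt{\xi_i},\sqrt{m_j}\}$ and $\|p_i'\|_2\le2\sqrt{\xi_i'}$, we get
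$$\|t_{ij}q-t_{ij}'q'\|_2\le6\varepsilon_j,\qquad\text{where }\varepsilon_j=H/\sqrt{m_j}.$$
Similarly, $\|t_iq-t_i'q'\|_2\le6\varepsilon_j$ whenever $\xi_i\ge m_j$.

Because $q^Tq'\ge0$, all real $t,t'$ satisfy $|t-t'|\le\sqrt2\,\|tq-t'q'\|_2$. Also, $|t|\,\|q-q'\|_2\le\|tq-t'q'\|_2+|t-t'|$. It follows that
$$|r_j^\pm-r_j'^\pm|\le9\varepsilon_j,\qquad\|(\xi+r_j^\pm q)-(\xi'+r_j'^\pm q')\|_2\le26\varepsilon_j,\tag{A.5}$$
and that $|t_i-t_i'|\le9\varepsilon_j$ whenever $\xi_i\ge m_j$.

Fix $i$ with $\xi_i\ge m_k$, and choose $j\in[k]$ with $m_j\le\xi_i\le m_{j-1}$. For a test function $h$, let $\varphi$ be the piecewise linear interpolant of $t\mapsto h(\xi+tq)$ on the grid, extended by constants. Define $\varphi'$ in the same way for $F'$. Both functions are $\sqrt d$-Lipschitz, and
$$\int h\,d\nu_i=\varphi(t_i),\qquad\int h\,d\nu_i'=\varphi'(t_i').$$
Write $t_i$ as a convex combination of two consecutive grid entries with subscripts at most $j$. Let $t''$ be the same combination of the corresponding entries for $F'$. By (A.5),
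$$|\varphi(t_i)-\varphi'(t'')|\le26\sqrt d\,\varepsilon_j,\qquad|t''-t_i'|\le18\varepsilon_j .$$
Therefore
$$\xi_i\|\nu_i-\nu_i'\|_{\rm BL}\le44\sqrt d\,m_{j-1}\varepsilon_j=44\sqrt d\,LH .$$
For each remaining row, this quantity is at most $2m_k$. Adding $\|\xi-\xi'\|_1$ to account for the change in masses, we conclude that
$$D(T(F),T(F'))\le Cd^{3/2}L\,H(F,F')+2dm_k .\tag{A.6}$$

Take $\hat\mu=T(\tilde F)$. Combining (A.3), (A.4) and (A.6) gives $R_n(d,s)\le Cd^3Ln^{-1/2}$, as claimed. ∎
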